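# On CNF Conversions That Force Minimal Partial Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-CNF formula usually reaches an AllSAT or AllSMT enumerator through a CNF encoding with fresh label atoms. Masina, Spallitta and Sebastiani gave a linear-size encoding in which every partial assignment that satisfies the formula, under three-valued evaluation, survives for *some* values of the labels. The enumerator may pick other values, and we show that it can then return exponentially many assignments where one suffices.

We strengthen their theorem with two encodings, both of which retain its property. (i) In the first, *every* satisfying choice of labels yields a minimal partial assignment of the input. For an input of size $s$, this encoding has size $O(s)$ on trees, with repeated atoms and nested equivalences allowed. It has size $O(s+nr)$ on DAGs with $n$ atoms and $r$ arcs into shared sub-formulas. (ii) The second has size $O(s)$ on all DAGs. It guarantees minimality for solvers that decide labels false first, and it multiplies the model count by exactly $2^n$. A factor $2^{\Omega(n)}$ is unavoidable, in the worst case, for linear-size encodings that preserve partial assignments and extend all models equally often.

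## 1 Introduction

SAT and SMT enumerators cover the models of a formula by partial assignments, and each literal they omit doubles the number of total assignments covered. Most of them accept only CNF. Other inputs are converted by naming sub-formulas with fresh labels, following Tseitin [21] or Plaisted and Greenbaum [16].

Masina, Spallitta and Sebastiani [13] showed that both conversions can destroy short partial assignments. Their main theorem repairs this by passing to Negation Normal Form (NNF) first: a partial assignment that satisfies $\varphi$ also satisfies $\mathsf{CNF_{PG}}(\mathsf{NNF}(\varphi))$, for suitable values of the labels.

They point out two limitations. Nothing ensures that an enumerator finds the suitable values [13, §4], and the encoding loses the model count [13, §5.5]. We ask whether a better encoding can remove these limitations.

**Contributions.** On the negative side, the first limitation can cost an exponential factor, even with the false-first heuristic used in [13] (Fact 1).

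On the positive side, we give two encodings that retain the conclusion of the theorem of [13].

- In the first, the labels of *every* model select a minimal partial assignment of $\varphi$, so the guarantee holds for every solver (Theorem 1). The size is linear for tree-shaped formulas. It is $O(s+nr)$ for a DAG of size $s$ with $n$ atoms and $r$ arcs into shared sub-formulas.
- The second has linear size for every DAG. It gives the same guarantee for solvers that decide labels false first, in any order. Moreover, each model of $\varphi$ has exactly $2^n$ extensions, so models can be counted without projection (Theorem 2).

We also show that an exponential number of extensions is necessary at linear size (Theorem 3). Making the first encoding strongly subquadratic on all DAGs would yield short certificates of circuit unsatisfiability (Theorem 4).

Minimality refers throughout to three-valued evaluation, as in [13]. In disjoint enumeration, a returned assignment may also contain literals needed for disjointness. Our guarantees concern encoding size and the returned assignments, not solving time.

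**Previous works.** To our knowledge, the theorem of [13] is the strongest earlier guarantee for a linear-size conversion, and recent work still relies on it [20]. For inputs already in CNF, Jabbour et al. [10] gave an encoding whose models correspond to prime implicants. For non-CNF inputs, the direct way to enforce minimality uses one copy of the formula per atom, which costs $\Theta(ns)$.

**Organization.** §2 fixes the notation, and §3 shows the effect of a bad choice of labels. §4 presents the encodings, and §5 their limits. Related work and conclusions follow in §6 and §7. The lemmas are proved in Appendix A.

## 2 Background

### 2.1 Formulas and partial assignments

**Notation.** A formula $\varphi$ is a single-rooted DAG whose leaves are literals and whose internal nodes are $\neg$ or binary $\wedge,\vee,\leftrightarrow$. Implications are rewritten and constants are propagated away beforehand. The set of atoms occurring in $\varphi$ is $\mathbf A$, and $n=|\mathbf A|$. The size $s$ counts nodes and arcs. The size of a CNF counts literal occurrences.

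An internal node is *shared* if at least two arcs enter it, and $r$ is the number of arcs entering shared nodes. Repeated literals do not count. In particular, the parse tree of any formula has $r=0$. Circuits have gates of fan-in at most two.

**Total and partial truth assignments.** A partial assignment $\mu$ is a consistent set of literals. It gives each node $v$ a value $\mu(v)\in\{\top,\bot,*\}$ by the usual three-valued rules:

- An unassigned literal is $*$.
- A conjunction is $\bot$ if some child is $\bot$, it is $\top$ if both children are $\top$, and it is $*$ otherwise. Disjunction is dual.
- A negation or an equivalence is $*$ if some child is $*$, and has its Boolean value otherwise.

We say that $\mu$ *satisfies* $\varphi$, written $\mu\models_p\varphi$, if the root is $\top$. A *model* is a total satisfying assignment. The empty assignment gives every node the value $*$, and by induction
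$$\mu'\subseteq\mu\quad\Longrightarrow\quad\mu'(v)\in\{\mu(v),*\}\ \text{ for all }v.\tag{1}$$

A satisfying $\mu$ is *minimal* if no strict subset of it satisfies $\varphi$. By (1), it is enough to check the removal of single literals. For a total assignment $\eta$ and $K\subseteq\mathbf A$, we write $\eta_K$ for the restriction of $\eta$ to $K$.

### 2.2 Projected enumeration

**Encodings.** Let $\psi$ be a CNF over $\mathbf A$ and a set $\mathbf B$ of *labels*. We write $\mu\models_p\exists\mathbf B.\psi$ if $\mu\cup\eta^{\mathbf B}\models_p\psi$ for some total assignment $\eta^{\mathbf B}$ to the labels. We say that $\psi$ *preserves* $\varphi$ if, for all partial $\mu$ on $\mathbf A$,
$$\mu\models_p\varphi\iff\mu\models_p\exists\mathbf B.\psi .$$
In these terms, [13, Theorem 1] and its easy converse state that the linear-size encoding $\mathsf{CNF_{PG}}(\mathsf{NNF}(\varphi))$ preserves $\varphi$.

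We say that $\eta^{\mathbf B}$ *selects* $\mu$ if, for all partial $\nu$ on $\mathbf A$,
$$\nu\cup\eta^{\mathbf B}\models_p\psi\iff\nu\supseteq\mu .$$

**Enumeration.** The standard procedure [12, 13] repeats three steps until no model is left.

1. Find a model $\eta\cup\eta^{\mathbf B}$ of $\psi$ and of the current blocking clauses.
2. Keeping $\eta^{\mathbf B}$ fixed, scan the literals of $\eta$ and drop each one whose removal leaves $\psi$ satisfied. In the *disjoint* case, the blocking clauses must also remain satisfied.
3. Return the resulting $\nu$ and add the blocking clause $\neg\nu$.

In AllSMT, step 1 considers only theory-consistent assignments.

**False-first solvers.** Let $\Gamma$ collect the blocking clauses and theory lemmas, none of which contains a label. A solver is *false-first* if it builds its model as a sequence of literals such that:

- each literal is a decision, or follows from $\psi\wedge\Gamma$ and the earlier literals;
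- every decision on a label is negative.

The decision order and the polarity of decisions on $\mathbf A$ are arbitrary. This covers DPLL and CDCL with the phase of labels fixed to false, provided that all simplifications preserve equivalence.

## 3 The impact of label assignments on enumeration

Step 2 cannot revise the labels. A single unfortunate decision can therefore commit the enumerator to a redundant part of the formula.

**Fact 1.** *There are tree-shaped formulas of size $O(k)$, each with only one minimal assignment, on whose $\mathsf{NNF}+\mathsf{CNF_{PG}}$ encoding a false-first solver with a suitable static order returns at least $2^k$ assignments. This holds for disjoint and non-disjoint enumeration.*

The following example proves this.

**Example 1.** Let $\chi_k=\bigwedge_{i=1}^k(Y_i\vee Z_i)$ and
$$\varphi_k=\overbrace{(A_1\wedge A_2)}^{B_1}\ \vee\ \overbrace{(A_1\wedge(A_2\wedge\chi_k))}^{B_2}.$$
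This formula is in NNF, and its only minimal assignment is $\{A_1,A_2\}$.

Suppose that $B_1$ comes first in the decision order. The solver then finds a model containing $\neg B_1$ as long as one exists. In such a model, the clause $B_1\vee B_2$ and the label definitions force $B_2$ and all labels below it to be true. The returned assignment thus contains $Y_i$ or $Z_i$ for every $i$.

Consider the $2^k$ total assignments that make $A_1$, $A_2$ and exactly one atom of each pair $Y_i,Z_i$ true. Each extends to a model containing $\neg B_1$, so each must be blocked during this phase. An assignment returned in this phase covers at most one of them. ⋄

## 4 Enforcing minimality via the encoding

Both encodings let the labels name a partial assignment and evaluate $\varphi$ on it, in dual-rail style [3, 7]. They differ in how they exclude non-minimal choices.

Introduce a label $K_A$ ("keep $A$") for each atom, and identify an assignment to these labels with the set $K\subseteq\mathbf A$ of kept atoms. For each node $v$, introduce labels $B_v^+$ and $B_v^-$, defined by equivalences as follows.

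| $v$ | $B_v^+\leftrightarrow$ | $B_v^-\leftrightarrow$ |
|---|---|---|
| literal $\ell$ on $A$ | $K_A\wedge\ell$ | $K_A\wedge\neg\ell$ |
| $\neg u$ | $B_u^-$ | $B_u^+$ |
| $u\wedge w$ | $B_u^+\wedge B_w^+$ | $B_u^-\vee B_w^-$ |
| $u\vee w$ | $B_u^+\vee B_w^+$ | $B_u^-\wedge B_w^-$ |
| $u\leftrightarrow w$ | $(B_u^+\wedge B_w^+)\vee(B_u^-\wedge B_w^-)$ | $(B_u^+\wedge B_w^-)\vee(B_u^-\wedge B_w^+)$ |

Let $\mathsf{Eval}$ be the conjunction of the usual clausal forms of these definitions. Its size is $O(s)$.

**Lemma 1.** *For each total $\eta$ on $\mathbf A$ and each $K\subseteq\mathbf A$, exactly one assignment to the labels $B_v^\pm$ satisfies $\mathsf{Eval}$. It makes $B_v^+$ true iff $\eta_K(v)=\top$, and $B_v^-$ true iff $\eta_K(v)=\bot$. Together with $K$, it selects $\eta_K$ in $\mathsf{Eval}$.*

The proof is in §A.1.

### 4.1 An encoding for arbitrary solvers

To certify minimality, we must show for each kept atom that removing it turns the root into $*$. For a tree, all these certificates fit into one bit per leaf.

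Cut $\varphi$ into a *forest*, with one tree for the root and one for each shared node. Each tree descends through unshared internal nodes and ends as follows.

- An arc into a literal ends in a private leaf, whose *colour* is the atom of that literal.
- An arc into a shared node $g$ ends in a private *port* standing for $g$. Below the port we attach a binary tree of *padding* nodes with $n$ leaves, one of each colour.

The forest has $O(s+nr)$ nodes. Each non-padding node $u$ stands for a node of $\varphi$, and $\mu(u)$ denotes the value of that node. Ports carry no connective.

A *marking* is a set of leaves of the forest. Let $M(u)$ be the set of colours of the marked leaves in the subtree of $u$. A marking is *valid* for $\mu$ if it meets three conditions.

- **(M1)** Every atom assigned by $\mu$ belongs to $M(\varphi)$, the set at the root of $\varphi$.
- **(M2)** If $u,w$ are the children of an $\wedge$-node [resp. $\vee$-node], in either order, and $\mu(u)=\bot$ [resp. $\top$], then $M(w)\subseteq M(u)$.
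- **(M3)** If a port $p$ stands for $g$, then $M(p)\subseteq M(g)$, where $g$ is taken as the root of its own tree.

**Lemma 2.** *Let $\mu\models_p\varphi$. Then $\mu$ is minimal iff some marking is valid for $\mu$.*

Testing (M2) colour by colour can take $\Theta(ns)$ gates even on a tree. The next lemma performs all the tests with constantly many gates per node.

**Lemma 3.** *Fix a forest with $m$ nodes, at most two children per node, and coloured leaves. In time $O(m\log m)$ one can build a circuit of size $O(m)$ that reads a marking and outputs:*

*(a) for each root $g$ and each colour $A$ occurring in its tree, whether $A\in M(g)$;*

*(b) for each ordered pair $u,w$ of siblings, whether $M(w)\subseteq M(u)$.*

The proofs are in §A.2 and §A.3. The circuit compares cardinalities instead of sets, and it truncates them so that most need only a few bits.

**Theorem 1.** *For every formula $\varphi$ there is a CNF $\mathsf{CNF_{min}}(\varphi)$ of size $O(s+nr)$, computable in time $O((s+nr)\log s)$, such that:*

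*(i) it preserves $\varphi$;*

*(ii) in every one of its models, the labels select a minimal assignment of $\varphi$.*

*In particular, the size is $O(s)$ if $\varphi$ is a tree.*

*Proof.* Add one label for each leaf of the forest, to represent a marking. We build a circuit $C$ that reads only labels and checks (M1)–(M3).

Start from the circuit of Lemma 3, taking "$A\in M(g)$" to be false when $A$ does not occur in the tree of $g$. Condition (M1) consists of the $n$ implications $K_A\rightarrow(A\in M(\varphi))$. Condition (M2) consists of at most two implications per node, each from $B_u^-$ or $B_u^+$ to an output of type (b). Condition (M3) consists of one implication per padding leaf, from its mark to an output of type (a). Hence $C$ has size $O(s+nr)$. Define
$$\mathsf{CNF_{min}}(\varphi)=\mathsf{Eval}\wedge B_\varphi^+\wedge\mathsf{CNF_{Ts}}(C),$$
where the last conjunct is the Tseitin encoding of the statement that $C$ accepts. The size and time bounds follow, since $n,r\le s$. Only $\mathsf{Eval}$ mentions atoms of $\mathbf A$.

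(ii) Take a model with values $\eta$ on $\mathbf A$ and kept set $K$. By Lemma 1, its labels select $\eta_K$. The unit clause $B_\varphi^+$ gives $\eta_K\models_p\varphi$. Since $C$ accepts, the marking is valid for $\eta_K$, and $\eta_K$ is minimal by Lemma 2.

(i) Suppose that $\nu\models_p\varphi$. Choose a minimal $\mu\subseteq\nu$ and a total $\eta\supseteq\nu$, and let $K$ be the domain of $\mu$. Set the labels $B_v^\pm$ by Lemma 1, choose a valid marking by Lemma 2, and give the gates of $C$ their values. This is a model whose labels select $\mu$. Since $\nu\supseteq\mu$, the assignment $\nu$ satisfies the encoding together with these labels.

Conversely, suppose that $\nu\cup\eta^{\mathbf B}$ satisfies the encoding. Extending $\nu$ to a total assignment gives a model. By (ii), $\eta^{\mathbf B}$ selects some $\mu\models_p\varphi$. Then $\nu\supseteq\mu$, and $\nu\models_p\varphi$ by (1). ∎

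**Example 2.** In Example 1 the enumerator may return $\mu=\{A_1,A_2,Y_1,\dots,Y_k\}$. Both disjuncts of $\varphi_k$ are $\top$ under $\mu$, so (M2) requires them to have the same marked colours. No $Y_i$ occurs in the first disjunct, and so (M1) must fail. For $\{A_1,A_2\}$, instead, marking the four leaves coloured $A_1$ or $A_2$ is valid. ⋄

**Remark 1.** The labels $K_A$ and $B_v^\pm$ determine the selected assignment and are determined by it. Projected onto them, the models of $\mathsf{CNF_{min}}(\varphi)$ are in bijection with the minimal assignments of $\varphi$. Thus even a projected enumerator that produces only total assignments can list the minimal partial ones.

### 4.2 An encoding for false-first solvers and model counting

The definitions in $\mathsf{Eval}$ are monotone in the labels, so a false-first solver needs no certificate of minimality. To control the model count, we also let each *unsuccessful* choice of kept atoms contribute exactly one model.

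**Theorem 2.** *For every formula $\varphi$ there is a CNF $\mathsf{CNF_{cnt}}(\varphi)$, of size $O(s)$ and computable in linear time, such that:*

*(i) it preserves $\varphi$;*

*(ii) in every model found by a false-first solver, the labels select a minimal assignment of $\varphi$;*

*(iii) each model of $\varphi$ extends to exactly $2^n$ of its models, and no other total assignment on $\mathbf A$ extends to one.*

*Proof.* Let $\mathsf{Eval}'$ be a copy of $\mathsf{Eval}$ over the same atoms with fresh, primed labels. With one more label $F$, define
$$\mathsf{CNF_{cnt}}(\varphi)=\mathsf{Eval}\wedge B_\varphi^+\wedge\mathsf{Eval}'\wedge\neg B_\varphi'^{+}\wedge\bigwedge_{A\in\mathbf A}\big((\neg F\vee K_A)\wedge(F\vee\neg K'_A)\big).$$

By Lemma 1, a model is determined by a tuple $(\eta,K,K',F)$. Since the empty assignment does not satisfy $\varphi$, the models are exactly the tuples of two types:

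- (a) $F=\bot$, $K'=\emptyset$, and $\eta_K\models_p\varphi$;
- (b) $F=\top$, $K=\mathbf A$, $\eta\models_p\varphi$, and $\eta_{K'}\not\models_p\varphi$.

In both types $K'\subseteq K$. The labels therefore select $\eta_K$, which satisfies $\varphi$.

(i) If $\mu\models_p\varphi$, write $\mu=\eta_K$ and use the model of type (a). The converse follows as in Theorem 1.

(ii) Let the solver find the model $\beta=(\eta,K,K',F)$. Choose $K_0\subseteq K$ such that $\eta_{K_0}$ is minimal. By changing only labels, form the model $\beta_0=(\eta,K_0,\emptyset,\bot)$. It still satisfies $\Gamma$.

Every label true in $\beta_0$ is true in $\beta$. For $K_A$ and $B_v^\pm$, this follows from Lemma 1 and (1), and all other labels are false in $\beta_0$. Thus $\beta_0$ agrees with every decision of the solver. By induction along the solver's sequence, it agrees with every implied literal too. Hence $\beta_0=\beta$ and $K=K_0$.

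(iii) Both types require $\eta\models_p\varphi$. Fix such an $\eta$, and let $q$ be the number of sets $K$ with $\eta_K\models_p\varphi$. There are $q$ extensions of type (a) and $2^n-q$ of type (b). ∎

**Remark 2.** If all label literals have weight $1$, part (iii) shows that every weighted model count is multiplied by $2^n$. Also, a uniformly random model of the encoding projects to a uniformly random model of $\varphi$.

### 4.3 Consequences for enumeration

**Corollary 1.** *Run the procedure of §2.2, for AllSAT or AllSMT, either on $\mathsf{CNF_{min}}(\varphi)$ with any solver or on $\mathsf{CNF_{cnt}}(\varphi)$ with a false-first solver.*

*(a) In the non-disjoint case, the returned assignments are distinct minimal assignments of $\varphi$.*

*(b) In the disjoint case, each returned assignment consists of a minimal assignment of $\varphi$ and of further literals, each needed for disjointness from an earlier output.*

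*(c) In non-disjoint AllSAT, if $\varphi$ is built from atoms by $\wedge$ and $\vee$ alone, the number of returned assignments is the least possible for a cover of its models.*

*Proof.* In each round the labels select a minimal $\mu$. Step 2 keeps all of $\mu$, and keeps another literal only if a blocking clause needs it. Blocking prevents repetitions. This proves (a) and (b).

In (c), minimal assignments contain only positive literals. Complete each of them to a model by making all other atoms false. If a satisfying $\nu$ covers the completion of $\mu$, then the positive part of $\nu$ satisfies $\varphi$ and is contained in $\mu$, so it equals $\mu$. Every cover therefore needs a different member for each minimal assignment, and (a) gives the matching upper bound. ∎

On the formulas of Example 1, both configurations return exactly one assignment.

## 5 Limits of the encodings

### 5.1 The number of extensions

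Tseitin's encoding extends each model exactly once. For linear-size encodings that preserve partial assignments, the exponent in Theorem 2(iii) is optimal up to a constant factor.

**Theorem 3.** *For every even $n\ge4$ there is a formula $\varphi$ with $n$ atoms and size $O(n)$ with the following property. In any CNF $\psi$ of size $L$ that preserves $\varphi$, the all-true assignment has at least $2^{n^2/(4L)-1}$ extensions to a model.*

*Proof.* Let $k=n/2$. Take the usual linear-size NNF DAG for $x_1\oplus\dots\oplus x_k$, and obtain $\varphi$ by replacing the literals $x_i,\neg x_i$ with distinct atoms $P_i,Q_i$. For $x\in\{0,1\}^k$, let $\eta_x$ set $P_i=x_i$ and $Q_i=\neg x_i$, and let $\mu_x$ be its positive part. Then $\eta_x\models_p\varphi$ iff $x$ has odd parity. In that case $\mu_x\models_p\varphi$ too, because $\varphi$ has no negations.

Let $E$ be the set of label assignments that extend the all-true assignment to a model of $\psi$. For odd $x$, preservation gives an $\eta^{\mathbf B}$ with $\mu_x\cup\eta^{\mathbf B}\models_p\psi$. This $\eta^{\mathbf B}$ belongs to $E$ and also extends $\eta_x$.

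For each member of $E$, substitute it into $\psi$ and replace $P_i,Q_i$ by $x_i,\neg x_i$. We obtain $|E|$ CNFs of size at most $L$. Each accepts only odd vectors, and together they accept all $2^{k-1}$ of them. It suffices to show that each has at most $2^{k-k^2/L}$ models.

We use the argument of Paturi, Pudlák and Zane [15]. Fix one of these CNFs and a model $x$. Flipping $x_i$ falsifies some clause $C_i$, whose only true literal under $x$ is therefore on $x_i$. These $k$ clauses are distinct, so their widths satisfy $\sum_i w_i\le L$. By the Cauchy–Schwarz inequality, $\sum_i1/w_i\ge k^2/L$.

Assign the variables in uniformly random order. Follow a unit clause on the current variable if there is one, and toss a fair coin otherwise. While the earlier values agree with $x$, every forced value agrees with $x$. Moreover, $x_i$ is forced whenever it comes last among the variables of $C_i$, which has probability $1/w_i$. By Jensen's inequality, the outcome is $x$ with probability at least $2^{-k+k^2/L}$. These probabilities sum to at most $1$ over all models, which proves the bound. ∎

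### 5.2 The cost of sharing

On heavily shared DAGs, the bound of Theorem 1 can be quadratic. We do not prove that this is necessary, but a polynomial saving would have a strong consequence.

**Theorem 4.** *Let $0<\varepsilon<1$ and $\delta=\varepsilon/10$. Suppose that every formula $\varphi$ of size $s$ is preserved by a CNF of size $O(s^{2-\varepsilon})$ on which step 2, in its non-disjoint form, turns every model into a minimal assignment of $\varphi$. Then unsatisfiability of circuits with $m$ inputs and at most $2^{\delta m}$ gates has nondeterministic circuits of size $O(2^{(1-\delta)m})$.*

*Proof.* Split the inputs into halves $y$ and $z$, as in [22]. Let $U(D,y,z)$ be a universal circuit in NNF, which evaluates the circuit described by the bits $D$. Selecting the inputs of each gate with multiplexers gives such a $U$ of size $O(2^{2\delta m})$.

Introduce an atom $X_y$ for each value of $y$, and let $H_{j,e}=\bigwedge_{y:\,y_j\ne e}X_y$ for $e\in\{0,1\}$. Obtain $U_z$ from $U$ by fixing $z$ and replacing each literal "$y_j=e$" with the shared node $H_{j,e}$. Put
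$$\varphi=\bigwedge_j(D_j\vee\neg D_j)\ \wedge\ \Big(\bigwedge_yX_y\ \vee\ \bigvee_zU_z\Big).$$
Its size is $s=O(2^{(1/2+2\delta)m})$, so $s^{2-\varepsilon}=O(2^{(1-\delta)m})$.

For a description $d$, let $\eta_d$ set $D=d$ and make all $X_y$ true. It satisfies $\varphi$, and no literal on $D$ can be removed. If $X_y$ is removed, then $H_{j,e}$ is $\top$ exactly when $y_j=e$. Hence $U_z$ is $\top$ exactly when $U(d,y,z)=1$. It follows that $\eta_d$ is minimal iff the circuit $d$ is unsatisfiable.

Let $\psi$ be the assumed encoding of $\varphi$. On input $d$, guess $\eta^{\mathbf B}$. Check that $\eta_d\cup\eta^{\mathbf B}$ satisfies $\psi$ and that each literal of $\eta_d$ is the only true literal of some clause. This takes $O(s^{2-\varepsilon})$ gates.

If the check succeeds, step 2 drops nothing, so $\eta_d$ is minimal. Conversely, let $\eta_d$ be minimal. By preservation it extends to a model of $\psi$, from which no literal of $\eta_d$ can be dropped. The check then succeeds. ∎

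Reductions of this kind have usually been paired with variants of the Strong Exponential Time Hypothesis. Since the Exponential Time Hypothesis has been announced to be false [14], we state only the implication. We know of no result that gives its conclusion, which concerns general circuits of exponential size.

## 6 Related work

**Minimal assignments of non-CNF formulas.** An enumerator with access to the original circuit can shorten each model by three-valued simulation or by further SAT calls [7, 8]. Theorem 1 obtains minimality from the CNF alone. Entailment admits shorter assignments than three-valued evaluation, but it is coNP-complete to check [19].

**Dual-rail encodings and preferences.** Dual-rail encodings [3] have been used for prime compilation [17], for AllSAT [7] and for Ising encodings of short implicants [20]. It is known that deciding atoms false yields subset-minimal models [4, 5]. Theorem 2(ii) combines these two ideas. What is new there is their compatibility with the exact count in (iii).

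**Techniques.** Condition (M2) resembles the treatment of controlling values in critical path tracing [1]. Counting colours through lowest common ancestors is due to Hui [9], and the tree splitting in §A.3 follows Brent [2]. Generic translations of RAM computations into CNF [11, 18] lose logarithmic factors, which Lemma 3 avoids. The argument of [15] was previously applied to CNF encodings of parity in [6].

## 7 Conclusions and future work

The theorem of [13] guarantees that good label values exist. For tree-shaped formulas, a linear-size encoding can make all satisfying label values good. For arbitrary DAGs, linear size suffices with a false-first solver, and the model count can be retained up to a known factor.

It remains open whether the term $nr$ in Theorem 1 is necessary. Our encodings have larger constants than that of [13], and their effect on solving time has still to be measured.

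## Appendix A Proofs

### A.1 Proof of Lemma 1

Given $\eta$ and $K$, the definitions determine the labels from the leaves upwards. They restate the three-valued rules, so the first two claims follow by induction.

Fix these label values. The clauses of internal nodes contain only labels and are satisfied. A leaf definition $B\leftrightarrow(K_A\wedge\ell)$ has the clauses
$$(\neg B\vee K_A),\qquad(\neg B\vee\ell),\qquad(B\vee\neg K_A\vee\neg\ell).$$
If $A\notin K$, then $B$ is false and the labels satisfy all three. If $A\in K$, what remains is the unit clause containing the literal of $\eta$ on $A$. Every atom occurs in some leaf, so the labels select $\eta_K$. ∎

### A.2 Proof of Lemma 2

For an atom $A$ assigned by $\mu$, let $\mu_{-A}$ be $\mu$ without its literal on $A$.

**A valid marking implies minimality.** Fix such an atom $A$. We show that every non-padding node $u$ with $A\in M(u)$ has $\mu_{-A}(u)=*$. We argue by induction on the height in $\varphi$ of the node that $u$ stands for, treating each shared node before its ports.

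- If $u$ is a leaf, it is a literal on $A$, and the claim holds.
- If $u$ is a port for $g$, then $A\in M(g)$ by (M3), and the claim for $g$ applies.
- Otherwise $A\in M(u_1)$ for some child $u_1$, so $\mu_{-A}(u_1)=*$. This settles $\neg$ and $\leftrightarrow$. If $u=u_1\wedge u_2$, the value of $u$ is $*$ unless $\mu_{-A}(u_2)=\bot$. In that event $\mu(u_2)=\bot$ by (1), so $A\in M(u_2)$ by (M2). Induction gives $\mu_{-A}(u_2)=*$, a contradiction. Disjunction is dual.

By (M1), $\mu_{-A}(\varphi)=*$ for every assigned $A$. Thus $\mu$ is minimal.

**Minimality implies a valid marking.** For an assigned atom $A$, call a node $v$ of $\varphi$ *$A$-sensitive* if $\mu_{-A}(v)\ne\mu(v)$. By (1), its value under $\mu_{-A}$ is then $*$. The root is $A$-sensitive by minimality. An $A$-sensitive internal node has an $A$-sensitive child, and an $A$-sensitive leaf is a literal on $A$.

Call a non-padding node of the forest *$A$-active* if it and all its ancestors in its tree stand for $A$-sensitive nodes. For every assigned $A$, mark the $A$-active leaves, and mark the padding leaf of colour $A$ below each $A$-active port. Then, for every non-padding $u$,
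$$A\in M(u)\iff u\text{ is $A$-active}.\tag{2}$$
The forward direction holds because ancestors of active nodes are active. For the converse, follow sensitive children down from $u$ until a leaf or a port is reached.

Condition (M1) follows from (2). If a port for $g$ is $A$-active, then $g$ is $A$-sensitive and hence $A$-active as the root of its tree. This gives (M3).

For (M2), let $v$ be an $\wedge$-node with children $u,w$, and suppose that $\mu(u)=\bot$ and $A\in M(w)$. Then $v$ is $A$-active, so $\mu_{-A}(v)=*$ and therefore $\mu_{-A}(u)\ne\bot$. Thus $u$ is $A$-active, and $A\in M(u)$ by (2). Disjunction is dual. ∎

### A.3 Proof of Lemma 3

We first show that all subtree sums can be tested for zero in linear size. For a rooted tree $P$, let $P_v$ be the subtree at $v$. If the nodes carry numbers $x(v)$, let $x(P)$ be their sum.

**Lemma 4.** *Let $T$ be a rooted tree with $m$ nodes and at most two children per node. In time $O(m\log m)$ one can build a circuit of size $O(m)$ that reads numbers $x(v)\in\{-1,0,1\}$ and decides, for every $v$, whether $x(T_v)=0$.*

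*Proof.* A *piece* consists of a connected subtree $P$ with $p$ nodes, a node $t\in P$, and an integer signal $h$ with $|h|\le p+1$. Its task is to compute $x(P)$, without using $h$, and to decide for every $v\in P$ whether
$$x(P_v)+[t\in P_v]\cdot h=0.$$
Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. A *fresh* piece has $h=0$, and its node $t$ is the deepest node with $|P_t|>p/2$. We start from the fresh piece $T$.

Let $\operatorname{cl}_q(H)$ be the integer of $[-q-1,q+1]$ nearest to $H$. For $|y|\le q$,
$$y+H=0\iff y+\operatorname{cl}_q(H)=0.\tag{3}$$

Given a piece, let $z$ be the deepest node on the path from its root to $t$ with $|P_z|>p/2$. Deleting $z$ leaves at most three sub-pieces.

1. The upper part $U=P\setminus P_z$, if non-empty, gets the parent of $z$ as its node and $\operatorname{cl}_{|U|}(x(P_z)+h)$ as its signal.
2. If $t\ne z$, the child subtree $Q$ of $z$ that contains $t$ gets the node $t$ and the signal $\operatorname{cl}_{|Q|}(h)$.
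3. Every other child subtree of $z$ becomes a fresh piece.

We compute $x(P_z)$ and $x(P)$ from $x(z)$ and the totals of the sub-pieces, and we test $x(P_z)+h=0$ directly. For $v\in U$, the subtree $P_v$ contains all of $P_z$ if it contains the parent of $z$, and none of $P_z$ otherwise. By (3), the sub-pieces therefore answer all remaining tests correctly.

Totals flow up the recursion and never depend on signals, while signals flow down. The circuit is thus acyclic. Each piece uses $O(1+\log p)$ gates of its own.

Sub-pieces of kinds 1 and 2 have at most $p/2$ nodes. In a fresh piece $z=t$, so all its sub-pieces have at most $p/2$ nodes. Hence sizes at least halve over any two levels of the recursion. Each node of $T$ then lies in at most two pieces with size in $[2^j,2^{j+1})$, so there are at most $2m/2^j$ such pieces. The number of gates is
$$\sum_{j\ge0}\frac{2m}{2^j}\cdot O(j+1)=O(m).$$
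Each node lies in $O(\log m)$ pieces, and a piece is split in linear time. This gives the time bound. ∎

*Proof of Lemma 3.* Treat each tree separately. For a node $v$ with two children, let $J(v)$ be the set of colours that occur, marked or not, below both children. A colour with $k$ leaves lies in exactly $k-1$ of these sets. Hence $\sum_v|J(v)|\le m$.

If colour $A$ occurs below $u$, let $\rho(A,u)$ be the lowest common ancestor of the leaves of colour $A$ below $u$. It is either such a leaf or a node $v$ with $A\in J(v)$. Moreover, $A\in M(u)$ iff $A\in M(\rho(A,u))$. One OR gate for each pair $(A,v)$ with $A\in J(v)$ thus provides a wire for every such statement "$A\in M(u)$". This gives (a).

Let $v$ have children $u,w$. For each $A\in J(v)$, one AND gate computes the bit $b(A,v)=[A\in M(u)\cap M(w)]$. Write $b(v)=\sum_{A\in J(v)}b(A,v)$, which equals $|M(u)\cap M(w)|$. Then
$$|M(v)|=|M(u)|+|M(w)|-b(v),\qquad M(w)\subseteq M(u)\iff|M(w)|-b(v)=0.\tag{4}$$

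We build recursively a tree $T(v)$ whose nodes carry numbers in $\{-1,0,1\}$ with total $|M(v)|$. A leaf gives a single node carrying its mark. A node with one child $u$ has $T(v)=T(u)$. For a node with children $u,w$, proceed as follows.

1. Above each of $T(u)$ and $T(w)$, place a path. From the bottom, its nodes carry the numbers $-b(A,v)$ for $A\in J(v)$, then a single $0$ at a *test node*, and then the numbers $+b(A,v)$.
2. Join the two paths under a node carrying $0$.
3. Above this node, place a path carrying the numbers $-b(A,v)$.

By (4), the total is $|M(v)|$. The subtree sum at the test node above $T(w)$ is zero iff $M(w)\subseteq M(u)$, and symmetrically for the other test node. Each $v$ adds at most $5|J(v)|+3$ nodes, so there are at most $8m$ nodes in all. Lemma 4 now gives (b).

Finally, the nodes $v$ with $A\in J(v)$ are the lowest common ancestors of consecutive leaves of colour $A$ in left-to-right order. The required nodes $\rho(A,u)$ are their children in the compressed tree spanned by these leaves, together with the root of that tree. Sorting and standard ancestor queries find all of them in time $O(m\log m)$. ∎
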